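\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2.5cm]{geometry}
\usepackage{parskip}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\B}{\mathbb B}
\newcommand{\A}{\mathsf A}
\newcommand{\F}{\mathsf F}
\newcommand{\G}{\mathsf G}
\newcommand{\J}{\mathsf J}
\newcommand{\K}{\mathsf K}
\newcommand{\M}{\mathsf M}
\newcommand{\T}{\mathsf T}
\newcommand{\NC}{\mathsf{NC}}
\newcommand{\ii}{\mathrm i}
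\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Zer}{Zer}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\VI}{VI}
\DeclareMathOperator{\Res}{Res}
\newcommand{\Feas}{\operatorname{Gap}_{\mathrm{feas}}}
\newcommand{\Opt}{\operatorname{Gap}_{\mathrm{opt}}}
\newcommand{\Eff}{\operatorname{Gap}_{\mathrm{eff}}}
\DeclarePairedDelimiter{\ip}{\langle}{\rangle}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\title{Efficient points of hierarchical variational inequalities\\ have doubly exponential oracle complexity in Hilbert space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study variational inequalities posed over the zero set of a maximally monotone operator. Their usual optimality gap can be negative at nearly feasible points, and known rates for its absolute value need geometric assumptions. We consider instead the nonnegative gap that compares a point with all points that are at least as feasible. A point is $\eps$-efficient if this gap and its infeasibility are at most $\eps$. We assume that the lower-level operator has domain in the unit ball and is accessed through its resolvent with unit step, and that the upper-level operator is monotone, Lipschitz and normalized. In infinite dimension, the optimal number of oracle calls for finding an $\eps$-efficient point is then $\exp\exp\Theta(1/\eps)$ as $\eps\to0$. It is $\exp(\eps^{-\Theta(1/\mu)})$ for a $\mu$-strongly monotone upper level with $\sqrt\eps\le\mu\le1/16$, and $\eps^{-\Theta(1/\eps)}$ for a convex objective. In finite dimension the problem is polynomial for convex objectives, but exponential in $1/\eps$ for bilinear games, already in dimension $\mathcal O(\eps^{-4})$. The upper bounds are deterministic and use no error bound. The lower bounds hold for all randomized methods.
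\end{abstract}

\section{Introduction}

When an equilibrium problem has many solutions, a second problem can be used to choose among them. In a real Hilbert space $\cH$, this leads to the hierarchical variational inequality
\begin{equation}\label{eq:P}\tag{P}
\VI(\G,\cS_0)\colon\quad\text{find }x\in\cS_0=\Zer(\M)\text{ such that }\ip{\G x,y-x}\ge0\quad\forall y\in\cS_0 .
\end{equation}
We work in the setting of Cortild, Marschner and Staudigl \cite{CMS}, normalized as follows. Here $\B$ is the closed unit ball.

\begin{assumption}\label{ass}
The operator $\M\colon\cH\to2^\cH$ is maximally monotone with $\dom(\M)\subset\B$. The operator $\G\colon\cH\to\cH$ is monotone and $1$-Lipschitz, and $\norm{\G x}\le1$ on $\B$.
\end{assumption}

Rates for \eqref{eq:P} are stated in terms of the gap functions
\[
\Feas(x)=\sup_{(y,v)\in\Gr(\M)}\ip{v,x-y},\qquad \Opt(x)=\sup_{y\in\cS_0}\ip{\G y,x-y}.
\]
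Regularization methods bound both from above by $\eps$ at a cost polynomial in $1/\eps$ \cite{SY,CMS,DMSS}. As stressed in \cite{CMS}, an upper bound on $\Opt$ says little about an infeasible point. The candidate may violate the constraint while its competitors may not, so the gap can be negative and far from zero. To bound it from below, these works assume weak sharpness of the lower level.

Another remedy is to grant the competitors the same tolerance as the candidate. Let $\Res(x)=2\dist(0,\M x)$. A \emph{feasibility measure} is any rule that assigns to each $\M$ a function $\Gamma$ with
\[
\Feas\le\Gamma\le\Res .
\]
The main examples are $\Feas$ and $\Res$ themselves. We fix such a rule and set $\cS_\delta=\{y:\Gamma(y)\le\delta\}$.

\begin{definition}
The \emph{efficiency gap} of $x$ is
\[
\Eff(x)=\sup\{\ip{\G y,x-y}:\Gamma(y)\le\Gamma(x)\}.
\]
The point $x$ is \emph{$\eps$-efficient} if $\Gamma(x)\le\eps$ and $\Eff(x)\le\eps$.
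\end{definition}

We always have $\Eff\ge\max\{0,\Opt\}$. A point is $\eps$-efficient exactly when, for some $\delta\le\eps$, it lies in $\cS_\delta$ and solves the relaxed problem $\VI(\G,\cS_\delta)$ up to a dual gap of $\eps$. The method is free to choose $\delta$.

\begin{example}[Simple Bi-level Optimization]\label{ex:potential}
Let $\M=\partial f$ and $\Gamma=f-\min f$. If $0\in\M x+\beta\G x$ with $\beta>0$, then $\beta\ip{\G y,x-y}\le f(y)-f(x)$ for all $y$. Hence every point of the Tikhonov path has $\Eff(x)=0$. This is the classical equivalence between penalizing a constraint and relaxing it.
\end{example}

\begin{example}[Robust Equilibrium Selection]
Let $\M$ describe a monotone game and let $\Gamma=\Res$. A point with $v\in\M x$ is an exact equilibrium after a linear perturbation of the costs of size $\norm v$. The bound $\Eff(x)\le\eps$ says that $x$ is $\eps$-optimal among the equilibria of all games perturbed by no more than $x$ itself requires.
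\end{example}

We ask how much of Example \ref{ex:potential} survives for general monotone operators, and at what cost.

\subsection{Contributions}

One oracle call returns $\J_\M x=(\Id+\M)^{-1}x$ or $\G x$ at a chosen point. For the class $\G=\nabla g$, it also returns $g(x)$. The \emph{complexity} of a class of problems is the least $q$ such that some randomized method, making at most $q$ calls, returns an $\eps$-efficient point with probability at least $1/2$ on every instance.

\begin{theorem}[Main Theorem]\label{thm:main}
There are absolute constants $\eps_0,c,C>0$ such that, for every feasibility measure and every $\eps\in(0,\eps_0]$, the complexity under Assumption \ref{ass} is as follows.
\begin{center}\upshape
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c|c}
Upper level & $\dim\cH=\infty$ & $\R^d$: at most & $\R^d$: at least\\\hline
monotone & $\exp\exp\Theta(1/\eps)$ & $d^2e^{C/\eps}$ & $e^{c/\eps}$\\
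$\mu$-strongly monotone & $\exp(\eps^{-\Theta(1/\mu)})$ & $d^2\eps^{-C/\mu}$ & $\eps^{-c/\mu}$\\
gradient & $\eps^{-\Theta(1/\eps)}$ & $Cd^2\eps^{-2}\log(1/\eps)$ & --
\end{tabular}
\end{center}
The second row assumes $\sqrt\eps\le\mu\le1/16$, and the last column assumes $d\ge C\eps^{-4}$. The upper bounds are attained by deterministic methods. The lower bounds hold for an affine $\G$ that is known to the method.
\end{theorem}

The theorem has three consequences.
\begin{itemize}
\item \textbf{A nonnegative gap is controlled without error bounds.} Efficient points can be computed for every instance, at a cost independent of the dimension. The method compares two harmonically weighted averages along the Tikhonov path.
\item \textbf{The optimal rate is doubly logarithmic.} In infinite dimension, the best accuracy that $N$ calls can guarantee is of order $1/\log\log N$. Thus the polynomial rates known for $\Opt$ do not extend to $\Eff$, for any method. This remains true if the auxiliary problems of \cite{CMS}, with proximal parameter $\alpha\ge1$, are solved exactly at unit cost.
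\item \textbf{Games are exponentially harder than objectives.} In finite dimension, selection by a convex objective has polynomial complexity, while selection by a bilinear zero-sum game does not. Strong monotonicity restores a polynomial bound, whose degree is necessarily proportional to the condition number.
\end{itemize}

The closest earlier results are the following.
\begin{itemize}
\item The papers \cite{SY,CMS,DMSS} bound $\Opt$ from below under weak sharpness. Bo\c{t}, Chenchene, Csetnek and Hulett \cite{BCCH} obtain rates for $|\Opt|$ under a summability condition on the Fitzpatrick function. We assume neither. We also make no claim about $|\Opt|$.
\item Zhang, Chen, Xu and Zhang \cite{ZCXZ} show that zero-respecting methods cannot control the absolute upper-level error without further assumptions, even in simple bi-level optimization. Their algorithms work with a relaxed constraint on the lower-level objective, which a general $\M$ does not have.
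\item Relaxed feasible sets underlie the residual method for monotone equations \cite{AR}. Charitha, Dutta and Luke \cite{CDL} compare regularizing the operator with regularizing its dual gap function. The latter gives efficient points for convex objectives, but needs access to that function. We know of no earlier oracle complexity bound for efficient points with a general monotone lower level.
\end{itemize}

Several ideas in the proofs are borrowed. Looking for a scale at which a path stalls is the principle of metastability \cite{Koh}. Lemma \ref{lem:hilbert} is a quantitative Hilbert space form of James's finite flatness criterion \cite{James}, and its logarithm is that of the triangular projection \cite{KP}. Lemma \ref{lem:floor} uses the chain function of Nemirovski and Yudin \cite{NY}, randomly rotated as in \cite{WS}.

\paragraph{Organization of the paper.}
Section \ref{sec:algo} describes the method, and Section \ref{sec:analysis} proves the upper bounds. The lower bounds are proved in Section \ref{sec:lower}. Section \ref{sec:conc} lists open questions.

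\subsection{Notation and Definitions}

For standard facts on monotone operators we refer to \cite{BC}. We write $\NC_\B$ for the normal cone operator of $\B$, and $t_+=\max\{t,0\}$. The symbols $\mathcal O$ and $\Theta$ hide absolute constants. The Yosida approximation $\A_\lambda=(\Id-\J_{\lambda\A})/\lambda$ of a maximally monotone $\A$ is monotone and $1/\lambda$-Lipschitz, and
\begin{equation}\label{eq:yosida}
\A_\lambda(y+\lambda v)=v\qquad\forall(y,v)\in\Gr(\A).
\end{equation}
Under Assumption \ref{ass}, $\cS_0$ is nonempty, so the convex function $\Feas$ is nonnegative. Monotonicity gives $\Feas\le\Res$. Since $\norm{x-\J_{\lambda\M}x}^2\le\lambda\Feas(x)$ for all $\lambda>0$, the gap $\Feas$ is infinite outside $\B$.

\section{Outline of the Algorithm}\label{sec:algo}

An inner loop computes approximate Tikhonov points for geometrically decreasing parameters. An outer procedure then selects a scale at which these points stall.

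\subsection{Inner Loop}

\begin{lemma}\label{lem:inner}
Let $\K\colon\cH\to\cH$ be monotone and $1$-Lipschitz, and let $0<4\beta\le\xi\le1$. One can compute $(x,v)\in\Gr(\M)$ with $\norm{v+\beta\K x}\le2\beta\xi$ using $\mathcal O(\frac1{\beta\xi}\log\frac1{\beta\xi})$ evaluations of $\J_\M$ and $\K$. In $\R^d$, $\mathcal O(d^2\log\frac1{\beta\xi})$ evaluations suffice.
\end{lemma}
\begin{proof}
Let $\mathsf R=\Id-\beta(\K+\xi\Id)$ and $\T=\J_\M\circ\mathsf R$. The squared Lipschitz constant of both maps is at most $1-2\beta\xi+4\beta^2\le1-\beta\xi$. Suppose that $\norm{z-\T z}\le\beta\xi$, and put $x=\T z$ and $v=\mathsf Rz-x\in\M x$. Then $v+\beta\K x=\mathsf Rz-\mathsf Rx-\beta\xi x$ has norm at most $2\beta\xi$. Iterating $\T$ from $0$ finds such a $z$ within the first bound.

In $\R^d$ we use the ellipsoid method, as in \cite{STW}, starting from $2\B$. The fixed point $z^*\in\B$ of $\T$ satisfies $\ip{z-\T z,z-z^*}\ge\frac12\norm{z-\T z}^2$. If the center $z$ fails the test, the half-space $\{y:\ip{z-\T z,y-z}\le0\}$ therefore contains the ball of radius $\beta\xi/2$ around $z^*$. Each cut multiplies the volume by at most $e^{-1/(2d+2)}$, which gives the second bound.
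\end{proof}

Fix $\xi\le1/20$ and set $\beta_i=\xi^{2i}$. Let $(x_i,v_i)$ be the output of Lemma \ref{lem:inner} for $\K=\G$ and $\beta=\beta_i$. Since $\norm{v_i}\le2\beta_i$ and $\ip{v_i,y-x_i}\le\Feas(y)$, we have
\begin{equation}\label{eq:path}
\Res(x_i)\le4\beta_i,\qquad
\ip{\G y,x_i-y}\le\ip{\G x_i,x_i-y}\le4\xi+\frac{\Feas(y)}{\beta_i}\quad\forall y\in\B .
\end{equation}
Thus $x_i$ is nearly optimal against points that are much more feasible than $x_i$. The selection procedure removes this mismatch.

\subsection{Selection Procedure}

Given $\eps\in(0,1]$, compute $x_1,\dots,x_n$ and apply the rule for the class at hand.
\begin{itemize}
\item[(M)] \emph{Monotone $\G$.} Take $\xi=\eps/20$, $m=\lceil e^{12/\eps}\rceil$ and $n=4m$. With $h_m=\sum_{k=1}^m1/k$, set
\[
\bar x_j^{\,\pm}=\frac1{h_m}\sum_{k=1}^m\frac{x_{j\pm k}}k,\qquad m<j\le3m .
\]
Choose $j$ minimizing $\norm{\bar x_j^+-\bar x_j^-}$. Return the point $x$ given by Lemma \ref{lem:inner} for $\K=\Id-\bar x_j^+$ and $\beta=\beta_j$, together with $\delta=\beta_j$.
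\item[(S)] \emph{$\mu$-strongly monotone $\G$.} Take $\xi=\mu^2\eps^2/2000$ and $n=\lceil\xi^{-4/\mu}\rceil$. Choose $j<n$ minimizing $\norm{x_{j+1}-x_j}$. Return $x=x_{j+1}$ and $\delta=4\beta_{j+1}$.
\item[(G)] \emph{$\G=\nabla g$.} Take $\xi=\eps/20$ and $n=\lceil4/\eps\rceil+1$. Choose $j<n$ minimizing $g(x_{j+1})-g(x_j)$. Return $x=x_{j+1}$ and $\delta=4\beta_{j+1}$.
\end{itemize}

\section{Convergence Analysis}\label{sec:analysis}

\subsection{Analysis of the Selection Procedure}

The first lemma shows that the two averages in rule (M) are close for some $j$.

\begin{lemma}\label{lem:hilbert}
For any $x_1,\dots,x_{4m}\in\B$, some $j\in\{m+1,\dots,3m\}$ satisfies $\norm{\bar x_j^+-\bar x_j^-}\le6/h_m$.
\end{lemma}
\begin{proof}
Extend the sequence by zero to $\mathbb Z$ and let $d_j=\sum_{k=1}^m(x_{j+k}-x_{j-k})/k$. This convolution has the Fourier multiplier $2\ii\sum_{k=1}^m\sin(k\omega)/k$. The sine sum is bounded in modulus by $\int_0^\pi\frac{\sin t}t\,dt<2$, uniformly in $m$ and $\omega$ \cite{Gro}. Parseval's identity gives $\sum_j\norm{d_j}^2\le16\cdot4m$. Hence $\norm{d_j}^2\le32$ for one of the $2m$ indices in question.
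\end{proof}

Under strong monotonicity, two consecutive points must be close.

\begin{lemma}\label{lem:sector}
Let $\G$ satisfy Assumption \ref{ass} and be $\mu$-strongly monotone, with $0<\mu\le1$. Let $n\ge2$, $\sigma\ge0$, and let $x_1,\dots,x_n\in\B$ satisfy $\ip{\G x_j,x_j-x_i}\le\sigma$ for all $j<i$. Then
\[
\min_{j<n}\norm{x_{j+1}-x_j}^2\le\frac{32}{\mu^2}\bigl(\sigma+8n^{-\mu/4}\bigr).
\]
\end{lemma}
\begin{proof}
Put $g_j=\G x_j$, and extend both sequences with period $n$. For $k\ge1$ let
\[
D_k=\frac1n\sum_{j=1}^n\norm{x_{j+k}-x_j}^2,\qquad
O_k=\frac1n\sum_{j=1}^n\ip{g_j+g_{j+k},x_{j+k}-x_j}.
\]
A term of $O_k$ with $j+k\le n$ is at least $\mu\norm{x_{j+k}-x_j}^2-2\sigma$. Every other term is at least $-4\ge\mu\norm{x_{j+k}-x_j}^2-8$. Therefore
\begin{equation}\label{eq:odd}
O_k\ge\mu D_k-2\sigma-8\min\{1,k/n\}\ge\mu D_k-2\sigma-16(1-e^{-k/n}).
\end{equation}
Let $\theta=\mu/4$ and $a_k=(-1)^{k+1}\binom\theta k\ge0$. By the binomial series, $a_1=\theta$, $\sum_{k\ge1}a_k=1$, and $\sum_ka_k(1-z^k)=(1-z)^\theta$ for $|z|\le1$. Write $\mathcal D(x)=\sum_ka_kD_k$. Averaging \eqref{eq:odd} with these weights gives
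\begin{equation}\label{eq:oddlow}
\sum_ka_kO_k\ge\mu\mathcal D(x)-2\sigma-16n^{-\theta}.
\end{equation}
For an upper bound, expand $x_j=\sum_{z^n=1}\hat x(z)z^j$ in the complexification of $\cH$, and likewise $g_j$. Shifting indices shows that $O_k=\frac1n\sum_j\ip{g_j,x_{j+k}-x_{j-k}}$. Parseval's identity then yields
\[
\mathcal D(x)=2\sum_z\operatorname{Re}(1-z)^\theta\,\norm{\hat x(z)}^2,\qquad
\sum_ka_kO_k\le2\sum_z|\operatorname{Im}(1-z)^\theta|\,\norm{\hat g(z)}\norm{\hat x(z)} .
\]
Since $\operatorname{Re}(1-z)\ge0$, we have $|\operatorname{Im}(1-z)^\theta|\le\tan(\pi\theta/2)\operatorname{Re}(1-z)^\theta$, and $\tan(\pi\theta/2)\le\mu/2$. Lipschitz continuity gives $\mathcal D(g)\le\mathcal D(x)$. By the Cauchy--Schwarz inequality, $\sum_ka_kO_k\le\frac\mu2\mathcal D(x)$. Together with \eqref{eq:oddlow}, this gives
\[
\frac{\mu^2}8D_1\le\frac\mu2\mathcal D(x)\le2\sigma+16n^{-\theta}.
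\]
The minimum in the statement is at most $2D_1$.
\end{proof}

\begin{remark}
Exact solutions of $0\in\M x_i+\beta_i\G x_i$, for any $\beta_1>\dots>\beta_n>0$, satisfy the hypothesis with $\sigma=0$. Indeed, for $j<i$, monotonicity of $\M$ and then of $\G$ gives
\[
\beta_j\ip{\G x_j,x_i-x_j}\ge\beta_i\ip{\G x_i,x_i-x_j}\ge\beta_i\ip{\G x_j,x_i-x_j}.
\]
Hence the Tikhonov path makes at most $(16/(\mu\eps))^{8/\mu}$ successive moves of length at least $\eps$, whatever $\M$ and the dimension are.
\end{remark}

\begin{proposition}\label{prop:upper}
Let Assumption \ref{ass} hold. On its class, each of the rules \textup{(M)}, \textup{(S)} and \textup{(G)} returns $x$ and $\delta$ such that $\Res(x)\le\delta\le\eps$ and
\[
\ip{\G y,x-y}\le\eps\qquad\text{whenever }\Feas(y)\le\delta .
\]
In particular, $x$ is $\eps$-efficient for every feasibility measure.
\end{proposition}
\begin{proof}
In all cases $\delta\le\eps$. Let $\Feas(y)\le\delta$, so that $y\in\B$ and $\norm{\G y}\le1$.

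(M) By \eqref{eq:path} and convexity, $\Feas(\bar x_j^+)\le4\xi^2\beta_j$ and $\ip{\G y,\bar x_j^--y}\le4\xi+\xi^2$. Let $(x,v)$ be the final pair and $D=\norm{x-\bar x_j^+}$. From $\norm{v+\beta_j(x-\bar x_j^+)}\le2\beta_j\xi$ we get
\[
\beta_jD^2\le\ip{v,\bar x_j^+-x}+2\beta_j\xi D\le\beta_j(4\xi^2+2\xi D).
\]
Thus $D\le4\xi$ and $\Res(x)\le12\xi\beta_j\le\delta$. By Lemma \ref{lem:hilbert} and $h_m\ge12/\eps$,
\[
\ip{\G y,x-y}\le4\xi+\xi^2+\norm{\bar x_j^+-\bar x_j^-}+D\le9\xi+\eps/2\le\eps .
\]

(S) By \eqref{eq:path}, $\Res(x)\le\delta$ and $\ip{\G y,x_j-y}\le4\xi+4\xi^2\le5\xi$. For the same reason, Lemma \ref{lem:sector} applies with $\sigma=5\xi$. It gives $\norm{x-x_j}^2\le416\xi/\mu^2\le\eps^2/4$. Hence $\ip{\G y,x-y}\le\eps/2+5\xi\le\eps$.

(G) Again $\Res(x)\le\delta$. The oscillation of $g$ on $\B$ is at most $2$, so $g(x)\le g(x_j)+\eps/2$. By convexity and \eqref{eq:path},
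\[
\ip{\G y,x-y}\le g(x)-g(y)\le\eps/2+\ip{\G x_j,x_j-y}\le\eps/2+5\xi\le\eps .\qedhere
\]
\end{proof}

\subsection{Total Complexity Analysis}

Each rule invokes Lemma \ref{lem:inner} at most $n+1$ times, always with $\beta\xi\ge\xi^{2n+1}$. The total number of calls is therefore $\xi^{-\mathcal O(n)}$ in any Hilbert space, and $\mathcal O(d^2n^2\log(1/\xi))$ in $\R^d$. In rule (S), the condition $\mu\ge\sqrt\eps$ gives $\xi\ge\eps^3/2000$. Inserting the values of $\xi$ and $n$ proves all upper bounds in Theorem \ref{thm:main}.

\begin{remark}
In the setting of Example \ref{ex:potential}, one application of Lemma \ref{lem:inner} with $\K=\G$, $\xi=\eps/4$ and $\beta=\eps/16$ already gives an $\eps$-efficient point. This takes $\mathcal O(\eps^{-2}\log(1/\eps))$ calls for every $\G$ as in Assumption \ref{ass}.
\end{remark}

\section{Lower Complexity Bounds}\label{sec:lower}

The hard instances have three parts. The upper level carries a long sequence of points, each preferred to all later ones. The lower level makes later points more feasible, and conceals in a random direction a competitor that beats every reachable point down to a very small infeasibility. An independent block prevents the method from getting below that infeasibility.

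We take $\eps\le\eps_0=2^{-52}$, without optimizing constants, and set
\begin{equation}\label{eq:params}
\rho=\frac{\sqrt\eps}2,\quad\eta=4\eps=16\rho^2,\quad\tau=\frac{\rho^3}2,\quad\lambda=\frac{\rho^4}5,\quad\nu=2^{14}\rho,\quad\kappa_t=16\nu^{t-1}.
\end{equation}
Note that $\nu\le\eps^{1/4}\le1/20$.

\subsection{The Upper Level}

\begin{definition}
Let $E$ be a Euclidean space and let $\G\colon E\to E$ be as in Assumption \ref{ass}. A \emph{ladder of length $n$} consists of points $y_1,\dots,y_n,p\in E$ of norm at most $1/2$ such that the affine functions
\[
c_t(u)=\eta-\ip{\G y_t,u-y_t}
\]
satisfy:
\begin{enumerate}
\item[(i)] $c_t(y_s)\le0$ for $t<s$;
\item[(ii)] $c_t(y_s)\le\min\{5\eta(1+t-s),1/8\}$ for $t\ge s$;
\item[(iii)] $c_t(p)\le-1/8$ for all $t$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:ladder}
\textup{(a)} The constant operator $\G\equiv1$ on $\R$ has a ladder of length $\lfloor1/(8\eta)\rfloor$.

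\textup{(b)} Let $800\eta\le\theta\le1/2$ and $0\le\mu\le\theta/8$. For some $\ell=\mathcal O(\eps^{-3})$, the $\mu$-monotone operator
\[
\G(z,a)=\mu(z,a)+\tfrac12(\ii z,1)\qquad\text{on }E=\mathbb C^\ell\times\R
\]
has a ladder of length $n=\lfloor(\theta/(400\eta))^{1/\theta}\rfloor$. Here $\mathbb C^\ell$ carries its real inner product.
\end{lemma}
\begin{proof}
(a) Take $y_t=(t-1)\eta$ and $p=1/2$, so that $c_t(u)=t\eta-u$.

(b) Let $\gamma=40\eta/\theta$. There is a random variable $X\ge0$ with $\mathbb Ee^{-sX}=e^{-\gamma s^\theta}$ for $\operatorname{Re}s\ge0$, namely a one-sided stable variable \cite[XIII.6]{Fel}. For $k\ge0$ its characteristic function is
\[
\chi(k)=\mathbb Ee^{\ii kX}=\exp\bigl(-\varrho_ke^{-\ii\pi\theta/2}\bigr),\qquad\varrho_k=\gamma k^\theta .
\]
For $k\le n$ we have $\varrho_k\le1/10$. Since $\theta\le\sin(\pi\theta/2)\le1.6\,\theta$, it follows that
\begin{equation}\label{eq:chi}
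0.8\,\theta\varrho_k\le\operatorname{Im}\chi(k)\le1.6\,\theta\varrho_k,\qquad|1-\chi(k)|\le\varrho_k .
\end{equation}
The Johnson--Lindenstrauss lemma \cite{JL} maps any $2n$ vectors of norm at most one linearly into dimension $\mathcal O(\eta^{-2}\log(2n))$, changing their inner products by at most $\eta/2$. Apply it to the real and imaginary parts of $e^{\ii tX}\in L^2$, for $1\le t\le n$. As $\log n=\mathcal O(1/\eps)$, we obtain $z_1,\dots,z_n\in\mathbb C^\ell$ with
\[
|\ip{z_t,z_s}-\operatorname{Re}\chi(s-t)|\le\eta,\qquad|\ip{\ii z_t,z_s}-\operatorname{Im}\chi(s-t)|\le\eta .
\]
Put $y_t=(z_t/3,0)$ and $p=(0,1/2)$. Then
\[
\ip{\G y_t,y_s-y_t}=\tfrac1{18}\ip{\ii z_t,z_s}+\tfrac\mu9\ip{z_t,z_s-z_t}.
\]
With $k=|s-t|\ge1$, this differs from $\frac1{18}\operatorname{Im}\chi(s-t)$ by at most $\theta\varrho_k/72+\eta/9$. If $s>t$, it is thus at least $\theta\varrho_k/36-\eta/9\ge\eta$, by \eqref{eq:chi} and $\theta\varrho_k\ge40\eta$. This is (i). If $s<t$, we get $c_t(y_s)\le(10\eta+\theta\varrho_k)/9$, where $\theta\varrho_k\le\min\{40\eta k,1/20\}$. Together with $c_t(y_t)=\eta$, this gives (ii). Finally, $c_t(p)=\eta-\frac14+\mu\norm{y_t}^2\le-\frac18$.
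\end{proof}

For $\mu=0$, the operator in (b) is that of a bilinear zero-sum game with a linear term.

\subsection{The Lower Level}

Fix a ladder from Lemma \ref{lem:ladder}, with $\mu=0$ in case (a). On $E$ define
\[
\A u=\sum_{t=1}^n\kappa_t\,c_t(u)_+\nabla c_t ,
\]
which is the gradient of the convex function $\frac12\sum_t\kappa_t(c_t)_+^2$. Set
\[
r_t=\frac{16\eta^2\kappa_t}\rho=\frac{\eta\kappa_{t+1}}{64},\qquad
\omega_t=\frac{-c_t(p)}{\rho-\tau}\in(0,2/\rho],\qquad
b_t=\frac{\kappa_t}8(\nabla c_t,\omega_t)\in E\times\R .
\]
The choice of $\omega_t$ gives the identity
\begin{equation}\label{eq:cut}
\ip{b_t,(u,h)-(p,\rho)}=\frac{\kappa_t}8\bigl[c_t(u)+\omega_t(h-\tau)\bigr].
\end{equation}

\begin{lemma}\label{lem:monotone}
The following pairs form a monotone set in $(E\times\R)^2$:
\begin{enumerate}
\item[(1)] $((u,h),(\A u,0))$ for $u\in E$ and $|h|\le\tau$;
\item[(2)] $((y_s,-\rho),(0,-r_s))$ for $1\le s\le n$;
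\item[(3)] $((p,\rho),b_t)$ for $1\le t\le n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Within (1), use monotonicity of $\A$. Within (2) and within (3), the relevant inner products vanish.

\emph{(1) against (2).} Conditions (i) and (ii) give
\[
\ip{\A u,y_s-u}=\sum_t\kappa_tc_t(u)_+\bigl(c_t(y_s)-c_t(u)\bigr)\le\frac14\sum_t\kappa_tc_t(y_s)_+^2
\le\frac{25}4\eta^2\kappa_s\sum_{k\ge0}\nu^k(1+k)^2 .
\]
The right side is at most $8\eta^2\kappa_s=r_s\rho/2\le r_s(h+\rho)$, as required.

\emph{(1) against (3).} By (iii), every term of $\ip{\A u,u-p}=\sum_s\kappa_sc_s(u)_+(c_s(u)-c_s(p))$ is nonnegative. The term $s=t$ is at least $\kappa_tc_t(u)_+/8$. This dominates \eqref{eq:cut}, because $h\le\tau$.

\emph{(2) against (3).} By \eqref{eq:cut}, the inner product equals $2\rho r_s-\frac{\kappa_t}8[c_t(y_s)-\omega_t(\rho+\tau)]$. The bracket is at most $c_t(y_s)+c_t(p)\le0$.
\end{proof}

Let $\tilde\A$ be a maximally monotone extension of this set. By \eqref{eq:yosida} and the pairs (1),
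\begin{equation}\label{eq:slab}
\tilde\A_\lambda(u,h)=(\A_\lambda u,0)\qquad\text{whenever }|h|\le\tau .
\end{equation}

We now assemble the instance. Decompose $\cH=E\oplus W\oplus V$ orthogonally and let $e\in W$ be a unit vector. For $x\in\cH$, write $u$ and $z$ for its components in $E$ and $V$, and put $h=\ip{x,e}$. We identify $E\times\R$ with $E\oplus\R e$. Let $\varphi\colon V\to\R$ be convex and $\zeta$-Lipschitz, with $0<\zeta\le\rho^2$, and let it have a minimizer $z^*$ with $\norm{z^*}\le\rho^2$. Define
\begin{equation}\label{eq:instance}
\F x=\tilde\A_\lambda(u,h)+(\partial\varphi)_\lambda(z),\qquad\M=\F+\NC_\B ,
\end{equation}
and extend $\G$ to $\cH$ by $\G x=\G u+\mu(x-u)$. Then Assumption \ref{ass} holds and $\G$ is $\mu$-monotone. In case (a), $\G$ is the gradient of a linear function.

\begin{lemma}\label{lem:dominated}
If $x\in\B$ satisfies $|h|\le\tau$ and $\Feas(x)\ge\eps^{n/4}$, then $x$ is not $\eps$-efficient.
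\end{lemma}
\begin{proof}
The pairs (3) bound the infeasibility of $x$ from below. By \eqref{eq:yosida}, $\F$ takes the value $b_t$ at the point $(p,\rho)+\lambda b_t+z^*\in\B$. We have $2\omega_t\tau\le2\rho^2$ and $\lambda\norm{b_t}^2\le\frac{\kappa_t}8\cdot2\rho^2$. Hence \eqref{eq:cut} gives $\Feas(x)\ge\frac{\kappa_t}8(c_t(u)-\eta/4)$, and so
\begin{equation}\label{eq:witness}
c_t(u)\ge\eta/2\quad\Longrightarrow\quad\Gamma(x)\ge\eta\kappa_t/32 .
\end{equation}
The pairs (2) provide competitors. Let $h_s=-\rho-\lambda r_s\in[-2\rho,-\rho]$ and $\hat y_s=y_s+h_se+z^*\in\B$. Then $\F\hat y_s=-r_se$, so that
\begin{equation}\label{eq:competitor}
\Gamma(\hat y_s)\le2r_s=\eta\kappa_{s+1}/32 .
\end{equation}
Moreover,
\[
\ip{\G\hat y_s,x-\hat y_s}=\eta-c_s(u)+\mu h_s(h-h_s)+\mu\ip{z^*,z-z^*}\ge\eta-c_s(u)-8\mu\rho^2 .
\]
Since $8\mu\rho^2\le\eta/32$ and $\eps=\eta/4$, we obtain
\begin{equation}\label{eq:gain}
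c_s(u)<\eta/2\quad\Longrightarrow\quad\ip{\G\hat y_s,x-\hat y_s}>\eps .
\end{equation}
Let $t$ be the first index with $c_t(u)\ge\eta/2$, and let $t=n+1$ if there is none. If $t=1$, then $\Gamma(x)\ge2\eps$ by \eqref{eq:witness}. If $2\le t\le n$, then $\Gamma(\hat y_{t-1})\le\Gamma(x)$ by \eqref{eq:witness} and \eqref{eq:competitor}. The same holds for $t=n+1$, because $\Gamma(\hat y_n)\le\nu^n\le\eps^{n/4}$. In the last two cases, \eqref{eq:gain} with $s=t-1$ gives $\Eff(x)>\eps$.
\end{proof}

\subsection{Analysis of the Oracle}

We grant the method a stronger oracle. It knows $\G$. In one call it may ask for $\F x$ at a point $x\in\B$, or for the exact solution of the auxiliary problem of \cite{CMS},
\begin{equation}\label{eq:aux}\tag{Aux}
0\in\M x+\beta\G x+\alpha(x-w),
\end{equation}
for any $w\in\cH$, $\beta\ge0$ and $\alpha\ge1$. The resolvent is the case $\beta=0$, $\alpha=1$. In both kinds of call we refer to $x\in\B$ as the \emph{contact point}. Solutions of \eqref{eq:aux} are unique. Hence the answer does not change if $\F$ is replaced by another monotone Lipschitz map with the same value at the contact point.

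Fix a method making $q$ calls. We may assume that its output lies in $\B$. We first run it with $\F$ replaced by
\[
\F^\varphi x=\A_\lambda u+(\partial\varphi)_\lambda(z),
\]
and call this the \emph{reference run}. We use the following bound \cite[Lemma 2.2]{Ball}. If $e$ is uniform on the unit sphere of an $m$-dimensional subspace and $x\in\B$, then
\begin{equation}\label{eq:cap}
\mathbb P(|\ip{x,e}|>t)\le2\exp(-mt^2/2).
\end{equation}

\begin{lemma}\label{lem:floor}
Assume either that \textup{(a)} $\zeta=\rho^2/(8(q+1)^2)$ and $\dim V$ is finite and large enough, or that \textup{(b)} $\zeta=\rho^22^{-q-6}$ and $V=\R$. Then there is a random $\varphi$ as above with the following property. With probability at least $15/16$, the output of the reference run satisfies
\begin{equation}\label{eq:floor}
\ip{v,z-z^*}\ge2\zeta^2\qquad\text{for some }v\in\partial\varphi(z^*).
\end{equation}
\end{lemma}
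\begin{proof}
Fix the internal randomness of the method. Define the \emph{center} of a call as the $V$-component of the contact point that the call would have for $\varphi=0$. It depends only on the query. Since $\norm{(\partial\varphi)_\lambda}\le\zeta$ and $\alpha\ge1$, the $V$-component of the true contact point is within $\zeta$ of the center. The map $\J_{\lambda\partial\varphi}$ moves points by at most $\lambda\zeta<\zeta$. So, among convex $\zeta$-Lipschitz functions, the answer depends only on $\partial\varphi$ in the open ball of radius $2\zeta$ around the center.

(a) Let $e_1,\dots,e_{q+1}$ be a uniformly random orthonormal system in $V$. Put $d_i=8\zeta(q+2-i)$ and
\[
\varphi_i(z)=\zeta\max_{l\le i}\bigl(\ip{e_l,z}+d_l\bigr)_+,\qquad\varphi=\varphi_{q+1},\qquad z^*=-\sum_ld_le_l .
\]
Then $z^*$ minimizes $\varphi$, $\norm{z^*}\le\rho^2$, and $\zeta e_{q+1}\in\partial\varphi(z^*)$. Consider the run in which the $i$-th call is answered using $\varphi_i$. Let $z_1,\dots,z_q$ be its centers and $z_{q+1}$ the $V$-component of its output. Each $z_i$ depends only on $e_1,\dots,e_{i-1}$. Given these vectors, each $e_l$ with $l\ge i$ is uniform on the sphere of their orthogonal complement. By \eqref{eq:cap}, if $\dim V$ is large, then with probability at least $15/16$ we have $|\ip{e_l,z_i}|\le\zeta$ for all $l\ge i$.

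On this event, within distance $2\zeta$ of $z_i$, the $i$-th affine piece is at least $d_i-3\zeta$ and each later piece is at most $d_i-5\zeta$. Thus $\varphi=\varphi_i$ there, and by induction this run is the reference run. Finally, $\ip{\zeta e_{q+1},z_{q+1}-z^*}\ge7\zeta^2$.

(b) Let $\varphi(z)=\zeta|z-z^*|$ with $z^*$ uniform in $[-\rho^2,\rho^2]$. Consider the $2^q$ runs in which each call is answered using one of the linear functions $\pm\zeta z$. Together they produce fewer than $2^{q+1}$ centers and output components, none depending on $z^*$. With probability at least $1-2^{q+2}\zeta/\rho^2=15/16$, all of these are at distance at least $2\zeta$ from $z^*$. The reference run is then one of these runs, and \eqref{eq:floor} holds with $v=\pm\zeta$.
\end{proof}

\begin{proposition}\label{prop:lower}
Let the ladder have length $n\ge32$. Assume either that \textup{(a)} $\dim\cH=\infty$ and $q\le\eps^{-n/32}$, or that \textup{(b)} $\dim\cH\ge C\eps^{-4}$ and $q\le n$. Then, on some instance \eqref{eq:instance}, the method returns an $\eps$-efficient point with probability at most $1/8$.
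\end{proposition}
\begin{proof}
Draw $\varphi$ as in the corresponding case of Lemma \ref{lem:floor}. We have $\zeta^2\ge2^{-14}\eps^{2+n/8}$ in case (a), and $\zeta^2\ge2^{-2n-16}\eps^2$ in case (b). Since $n\ge32$ and $\eps\le2^{-52}$, both give $\zeta^2\ge\eps^{n/4}$.

Independently, draw $e$ uniformly from the sphere of a subspace of $W$ of dimension $\lceil2\tau^{-2}\ln(32(q+1))\rceil$. In case (b) this is $\mathcal O(\eps^{-4})$, because $\log n=\mathcal O(1/\eps)$. So the instance fits into $\cH$.

The reference run does not depend on $e$. By \eqref{eq:cap}, with probability at least $15/16$, its contact points and its output $x$ all satisfy $|h|\le\tau$. By \eqref{eq:slab}, it then coincides with the run on $\F$. With probability at least $7/8$, \eqref{eq:floor} holds as well. Since $\A p=0$, the map $\F$ takes the value $v$ at $p+z^*+\lambda v\in\B$. Therefore
\[
\Feas(x)\ge\ip{v,z-z^*}-\lambda\norm v^2\ge\zeta^2\ge\eps^{n/4}.
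\]
By Lemma \ref{lem:dominated}, $x$ is not $\eps$-efficient. The success probability averaged over $(\varphi,e)$ is thus at most $1/8$, and the same bound holds for some instance.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:main}]
Apply Proposition \ref{prop:lower} to the following ladders.
\begin{itemize}
\item For monotone $\G$, use Lemma \ref{lem:ladder}(b) with $\mu=0$ and $\theta=800\eta$. Then $n=\lfloor2^{1/(3200\eps)}\rfloor$.
\item For $\sqrt\eps\le\mu\le1/16$, use Lemma \ref{lem:ladder}(b) with $\theta=8\mu$. Then $\theta/(400\eta)=\mu/(200\eps)\ge\eps^{-1/4}$, so $n\ge\lfloor\eps^{-1/(32\mu)}\rfloor$.
\item For gradients, use Lemma \ref{lem:ladder}(a), with $n=\lfloor1/(32\eps)\rfloor$.\qedhere
\end{itemize}
\end{proof}

\begin{remark}
The hard lower level is a variational inequality on a ball, with an $80\eps^{-2}$-Lipschitz operator $\F$. Multiplying $\F$ by $\lambda$ makes it $1$-Lipschitz, and calls to the rescaled problem are again calls of the two kinds allowed above. Hence the same lower bounds hold for $1$-Lipschitz variational inequalities, if the feasibility tolerance $\eps$ is replaced by $\eps^3/80$.
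\end{remark}

The construction also shows why the method must be allowed to choose the relaxation level.

\begin{corollary}
There is an absolute constant $c>0$ such that the following holds for all large $d$ and every prescribed $\delta>0$. Suppose that, on every instance in $\R^d$ satisfying Assumption \ref{ass} with constant $\G$, a method returns with probability at least $1/2$ a point $x\in\cS_\delta$ with $\sup_{y\in\cS_\delta}\ip{\G y,x-y}\le\eps_0$. Then it makes at least $e^{cd}$ calls in the worst case.
\end{corollary}
\begin{proof}
Take $\eps=\eps_0$, the ladder of Lemma \ref{lem:ladder}(a) and $V=\{0\}$, and multiply $\F$ by $\delta/(2r_1)$. The bounds in \eqref{eq:witness} and \eqref{eq:competitor} scale by the same factor, so $\hat y_1\in\cS_\delta$. Let $x\in\B$ with $|h|\le\tau$. If $c_1(u)\ge\eta/2$, then $\Gamma(x)\ge\delta/\nu>\delta$. Otherwise \eqref{eq:gain} applies with $s=1$. So the method fails unless a contact point or the output of its reference run has $|h|>\tau$. For $e$ uniform on the sphere of $W$, this has probability at most $2(q+1)\exp(-(d-1)\tau^2/2)$.
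\end{proof}

\section{Conclusion}\label{sec:conc}

For lower-level operators with bounded domain, one can compute a nearly feasible point that is nearly optimal among all equally feasible points, and no error bound is needed. With a unit-step resolvent in infinite dimension, the optimal cost is doubly exponential in $1/\eps$. One exponential counts the regularization scales through which a monotone game can keep moving. The other is the cost of reaching the last of these scales.

Our bounds match only up to constants in the exponents, and we have not determined those constants. It would also be useful to identify classes of lower-level operators, beyond subdifferentials, for which efficient points can be found at polynomial cost independently of the dimension.

\end{document}
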